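# The scenario complexity of causal lot sizing with storage losses

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider single item lot sizing over $n$ periods with storage losses, bounds on storage and production, and set-ups fixed in advance. The uncertainty set of the demand is hidden, and only independent, identically distributed sample paths (scenarios) are available. We assume that the set is convex and that some causal plan, of arbitrary form, is feasible on it. We first show that $O((n^2H^2+\log(1/\beta))/\varepsilon)$ scenarios and a mixed-integer program of polynomial size yield, with confidence $1-\beta$, a causal plan which meets the storage bounds up to a given tolerance with probability $1-\varepsilon$. Here, $H\le n$ is the time the losses need to shrink the storage range to the tolerance. We then prove a matching lower bound for all methods and every static loss rate, provided that $\varepsilon$, $\beta$, and the tolerance are small. At fixed confidence, exact feasibility thus takes $\Theta(n^4/\varepsilon)$ scenarios. The worst-case cost is much harder to learn. With any fixed positive loss rate, approximating it within a factor $\rho$ can require $2^{\Omega(n/\rho)-O(1)}$ scenarios, while $n^{O(n/\rho)}$ suffice for nonnegative, nonspeculative costs and no initial stock. Lastly, feasibility for storages in series takes polynomially many scenarios if they share their loss rates, and can take exponentially many otherwise.

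## 1 Introduction

Robust Lot Sizing (LS) asks for a production plan which keeps the storage within its bounds for every demand in an uncertainty set. The plan may react to the demand, but it must be *causal*: the production in a period cannot depend on later demands. In practice, the uncertainty set is rarely known, and one only has a record of past demand paths.

Coniglio et al. (2018) face this situation in heat production, where part of the stored product is lost in each period. They restrict production to affine rules to obtain causality, fit the rules on a finite set $D$ of scenarios, and test them on new realizations from a hidden set $\tilde D$. They observe overfitting, which persists when $|D|$ exceeds the number of periods, and mitigate it by bounding the coefficients. Their study raises the question which we answer here: *how many scenarios are needed to do as well as a planner who knows $\tilde D$ and may use any causal plan?*

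It is not obvious that any finite number suffices. Causal plans form an infinite-dimensional class, and the demands of different periods may be arbitrarily dependent. Protecting against the convex hull of $D$ gives no guarantee either: if the demand is uniform on a sphere, a new realization almost never lies in that hull.

We assume that $\tilde D$ is convex, that some causal plan is feasible on it, and that the scenarios are independent draws from an arbitrary distribution on it. Let $\varepsilon$ be the allowed probability of failure on a new realization. For a fixed, sufficiently high confidence, we prove the following.

1. $O(n^2H^2/\varepsilon)$ scenarios suffice for feasibility up to a tolerance $\Delta\ge0$, where $H\le n$ is the memory of the storage (Theorem 1). The plan comes from a Mixed-Integer Linear Programming (MILP) problem of polynomial size. With the same probability, and up to a term proportional to $\Delta$, its cost is at most the worst-case cost of the best affine rule for $\tilde D$.
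2. Every method needs $\Omega(n^2H^2/\varepsilon)$ scenarios. This holds for each $n\ge5$, each $\varepsilon\le1/16$, and each static conservation factor $\alpha\in(0,1]$, if $\Delta$ is at most a fraction $\alpha/64$ of the storage range (Theorem 2).
3. With a static $\alpha<1$, coming within a factor $\rho$ of the optimal worst-case cost can require $2^{\Omega((1-\alpha)n/\rho)-O(1)}$ scenarios, even with unit production cost and no other costs (Theorem 3). For nonnegative, nonspeculative costs and no initial stock, $n^{O(n/\rho)}/\varepsilon$ scenarios suffice for $1\le\rho\le n$ (Theorem 4).
4. For $L$ storages in series with common conservation factors, $O((n^4+Ln)/\varepsilon)$ scenarios suffice for exact feasibility. Two storages with different factors can require exponentially many (Theorem 5).

Sect. 2 reviews earlier work, and Sect. 3 states the problem. The upper bound is derived in Sect. 4 and the lower bound in Sect. 5. Sect. 6 deals with the worst-case cost and Sect. 7 with storages in series. Sect. 8 concludes.

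## 2 Previous work

### 2.1 Causal plans for a known uncertainty set

Affine rules were introduced to robust optimization by Ben-Tal et al. (2004). Bertsimas et al. (2010) prove their optimality for one-dimensional problems with interval uncertainty, convex state costs, and linear control costs. Zou et al. (2018) study the causal feasibility of generators paired with storage. In these works, the uncertainty set is an input.

### 2.2 Plans built from scenarios

A convex program with $p$ variables generalizes from $O(p/\varepsilon)$ scenarios (Calafiore and Campi 2005; Campi and Garatti 2008), and binary variables can be handled by a union bound (Mohajerin Esfahani et al. 2015). Vayanos et al. (2012) apply this theory to multistage problems after fixing finitely many basis functions for the decision rules. Hong et al. (2021) instead calibrate an uncertainty set of a prescribed shape. In both cases, the resulting problem can be infeasible although $\tilde D$ admits a causal plan. Maggioni et al. (2016) avoid parametrized rules by working with sampled scenario trees, whose solutions prescribe decisions at the sampled nodes.

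For expected costs, polynomial sample bounds against all causal plans are known for independent demands (Levi et al. 2007; Cheung and Simchi-Levi 2019) and for regular Markov processes (Park and Hanasusanto 2024). Under general dependence, Xie et al. (2024) compete with the best base-stock or $(s,S)$ policy. Guarantees against all causal plans are then asymptotic (Bertsimas et al. 2023) or require exponentially many paths in the horizon (Gao et al. 2024). We know of no earlier polynomial bound, tight or not, which allows arbitrary dependence and competes with all causal plans.

We borrow several ideas. The case $r=1$ of Lemma 2 is the classical sandwich theorem, in the spirit of the optimality of affine estimates on convex sets (Sukharev 1986). Max–min combinations of pairwise affine functions appear in hypothesis testing (Goldenshluger et al. 2015). Lemma 3 is a known type of scenario bound, which we prove by the block argument of Bousquet et al. (2020). The probabilistic step in Theorem 2 follows Ehrenfeucht et al. (1989) and Blumer et al. (1989). Sect. 7 uses the decomposability of difference constraints (Dechter et al. 1991).

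## 3 The problem: LS with storage losses and a hidden uncertainty set

### 3.1 Causal plans

We adopt the model of Coniglio et al. (2018). Let $T=\{1,\dots,n\}$. An instance consists of an initial stock $u_0$ and, for each $t\in T$, a conservation factor $\alpha_t\in(0,1]$, finite bounds $0\le\underline U_t\le\overline U_t$ and $0\le\underline Q_t\le\overline Q_t$, and production, set-up, and inventory costs $c^v_t,c^c_t,c^i_t$. We write $\alpha_{ts}:=\prod_{k=t+1}^s\alpha_k$, $d_{\le t}:=(d_1,\dots,d_t)$, and $\underline U_0:=\overline U_0:=u_0$. Data which do not depend on $t$ are called *static*.

A *causal plan* consists of set-ups $z\in\{0,1\}^n$ and Borel functions $q_t(d_{\le t})\in[z_t\underline Q_t,z_t\overline Q_t]$. Its storage levels are
$$u_t(d)=\alpha_tu_{t-1}(d)+q_t(d_{\le t})-d_t .$$
The plan is *$\Delta$-feasible* for $d$ if $\underline U_t-\Delta\le u_t(d)\le\overline U_t+\Delta$ for all $t\in T$, and *feasible* if this holds with $\Delta=0$. After eliminating $q$, its cost is
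$$c(d)=\sum_{t\in T}\big(c^v_tq_t+c^c_tz_t+c^i_tu_t\big)=c_0(z,d)+\sum_{t\in T}\gamma_tu_t(d),\tag{1}$$
where
$$c_0(z,d):=\sum_{t\in T}(c^c_tz_t+c^v_td_t)-\alpha_1c^v_1u_0,\qquad \gamma_t:=c^i_t+c^v_t-\alpha_{t+1}c^v_{t+1},$$
and the last term of $\gamma_t$ is absent for $t=n$. The costs are *nonspeculative* if all $\gamma_t\ge0$, as is the case for nonnegative static costs.

### 3.2 The hidden set

We call $\tilde D\subseteq\mathbb R^n_+$ *admissible* if it is convex and some causal plan is feasible for all $d\in\tilde D$. Let $\mathrm{OPT}$ be the infimum of $\sup_{d\in\tilde D}c(d)$ over such plans. Let $\mathrm{OPT}^{\rm aff}$ be the same infimum over those which are affine on $\tilde D$, or $+\infty$ if there are none.

A *method* receives the instance and a list $D$ of $N$ independent scenarios from a distribution $P$ on an admissible set $\tilde D$. It knows neither $P$ nor $\tilde D$, may be randomized, and returns a causal plan. It *$(\varepsilon,\beta)$-guarantees* a property if the following holds for all such $\tilde D$ and $P$: with probability at least $1-\beta$, the returned plan has the property on a set of demands of $P$-measure at least $1-\varepsilon$. Throughout, $\varepsilon,\beta\in(0,1)$.

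Given $\Delta\ge0$, the *memory* $H$ is the smallest positive integer such that
$$\alpha_{ts}(\overline U_t-\underline U_t)\le\Delta\qquad\text{for all }t,s\in T\text{ with }s\ge t+H.\tag{2}$$
Thus, $H\le n$. For static data with $\alpha<1$ and $\delta:=\Delta/(\overline U-\underline U)\in(0,1)$, we have $H=\min\{n,\lceil\ln\delta/\ln\alpha\rceil\}$.

## 4 Max–min rules

### 4.1 Tracking a target

Fix $z$. For $0\le t\le s\le n$, let
$$\overline u_{ts}(x,d):=\alpha_{ts}x+\sum_{k=t+1}^s\alpha_{ks}(z_k\overline Q_k-d_k),$$
and define $\underline u_{ts}(x,d)$ in the same way with $\underline Q_k$. These are the levels reached at time $s$ from level $x$ at time $t$ under maximum and minimum production. Both are affine in $(x,d)$ and strictly increasing in $x$. Every causal plan satisfies
$$\underline u_{ts}(u_t(d),d)\le u_s(d)\le\overline u_{ts}(u_t(d),d).\tag{3}$$

Given *targets* $g_t(d_{\le t})$, with $g_0:=u_0$, the *tracking plan* lets $q_t$ be the point of $[z_t\underline Q_t,z_t\overline Q_t]$ closest to $g_t+d_t-\alpha_tu_{t-1}$. This plan is causal.

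**Lemma 1** *For all $d$ and $s\in T$, the tracking plan satisfies*
$$\min_{0\le t\le s}\overline u_{ts}(g_t,d)\le u_s(d)\le\max_{0\le t\le s}\underline u_{ts}(g_t,d).$$

*Proof* Let $t\le s$ be the last index with $u_t\ge g_t$, which exists as $u_0=g_0$. In the periods $t+1,\dots,s$, the storage is below its target, so production is at its maximum. Hence, $u_s=\overline u_{ts}(u_t,d)\ge\overline u_{ts}(g_t,d)$. The other inequality is symmetric. □

A good target must therefore be high enough for each future lower bound and low enough for each future upper bound. It need not be affine. The next lemma, with $r=1$, shows that it can be chosen affine for any *single pair* of such bounds. The general case is needed in Sect. 6.

**Lemma 2** *Let $D\subset\mathbb R^n$ be finite and nonempty, let $a_1,\dots,a_r,b$ be affine functions, and let $\nu_k\ge0$ and $t_k\in\{0,\dots,n\}$ for $k=1,\dots,r$. Suppose that some functions $x_k(d_{\le t_k})$ satisfy*
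$$x_k\ge a_k\quad(k=1,\dots,r),\qquad\sum_{k=1}^r\nu_kx_k\le b\qquad\text{on }\operatorname{conv}D.$$
*Then, some affine functions $f_k(d_{\le t_k})$ satisfy the same inequalities.*

*Proof* An $x_k$ with $\nu_k=0$ can be replaced by a large constant, and positive weights can be absorbed in $x_k$ and $a_k$. We may thus assume $r\ge1$ and $\nu_k=1$ for all $k$.

It suffices to impose the inequalities on $D$, where they form a linear system in the coefficients of the $f_k$. If it is infeasible, Farkas' lemma gives $\lambda_1,\dots,\lambda_r,\mu\in\mathbb R^D_+$ with
$$\sum_{d\in D}\lambda_k(d)\,(1,d_{\le t_k})=\sum_{d\in D}\mu(d)\,(1,d_{\le t_k})\quad\forall k,\qquad\sum_{k}\sum_{d\in D}\lambda_k(d)a_k(d)>\sum_{d\in D}\mu(d)b(d).$$
The $r+1$ vectors have the same total mass, which is positive due to the strict inequality. Scale it to one, and let $d^1,\dots,d^r,d^*\in\operatorname{conv}D$ be the barycenters. Since $d^k$ and $d^*$ agree up to time $t_k$,
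$$\sum_ka_k(d^k)\le\sum_kx_k(d^k_{\le t_k})=\sum_kx_k(d^*_{\le t_k})\le b(d^*),$$
which contradicts the strict inequality. □

### 4.2 The formulation

To account for costs, we introduce, for each $t$ with $\gamma_t\ne0$, an affine function $\pi_t$ of the whole vector $d$, and we aim at $\gamma_tu_t(d)\le\gamma_t\pi_t(d)$. This is one more bound on $u_t$.

The set $\mathcal F$ of *floors* comprises the bounds $u_s\ge\underline U_s$ and, for $\gamma_s<0$, the bounds $u_s\ge\pi_s(d)$. The set $\mathcal C$ of *ceilings* comprises $u_s\le\overline U_s$ and, for $\gamma_s>0$, $u_s\le\pi_s(d)$. For a floor or ceiling $a$, let $s(a)$ be its period and $\ell_a(d)$ its right-hand side. Let $\mathcal F_t$ and $\mathcal C_t$ contain those with $t\le s(a)<t+H$.

For each $t\in T$, $a\in\mathcal F_t$, and $b\in\mathcal C_t$, we introduce an affine function $f_{tab}$ of $d_{\le t}$. The variables are $z\in\{0,1\}^n$, $\eta\in\mathbb R$, and the coefficients of $\pi$ and $f$. Each constraint is imposed for all $d\in D$:

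$$\text{(LS-MM)}\qquad\min\ \eta\tag{4a}$$
$$\text{s.t.}\quad\eta\ge c_0(z,d)+\sum_{t:\gamma_t\neq0}\gamma_t\pi_t(d)\tag{4b}$$
$$\overline u_{t,s(a)}(f_{tab}(d),d)\ge\ell_a(d)\qquad\forall t\in T,\ a\in\mathcal F_t,\ b\in\mathcal C_t\tag{4c}$$
$$\underline u_{t,s(b)}(f_{tab}(d),d)\le\ell_b(d)\qquad\forall t\in T,\ a\in\mathcal F_t,\ b\in\mathcal C_t\tag{4d}$$
$$\overline u_{t,s(a)}(\overline U_t,d)\ge\ell_a(d)\qquad\forall a\in\mathcal F,\ 0\le t\le s(a)\tag{4e}$$
$$\underline u_{t,s(b)}(\underline U_t,d)\le\ell_b(d)\qquad\forall b\in\mathcal C,\ 0\le t\le s(b).\tag{4f}$$

This is a MILP with $n$ binary variables and $O(N(nH^2+n^2))$ constraints. We take an optimal $z$ and, for that $z$, the optimal continuous part of minimum Euclidean norm. The *max–min rule* is the tracking plan with the targets
$$g_t:=\max_{a\in\mathcal F_t}\ \min_{b\in\mathcal C_t}f_{tab}.$$
These targets combine the pairwise functions because, for every $a\in\mathcal F_t$ and $b\in\mathcal C_t$,
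$$\min_{b'\in\mathcal C_t}f_{tab'}\le g_t\le\max_{a'\in\mathcal F_t}f_{ta'b}.\tag{5}$$

### 4.3 The out-of-sample guarantee

We use the following scenario bound, proved in Appendix A.

**Lemma 3** *Let $Z$ be a finite set. For $z\in Z$ and $d\in\tilde D$, let $K(z,d)\subseteq\mathbb R^p$ be a polyhedron whose description is affine in $d$, and on which a fixed linear objective is bounded below. Whenever $\bigcap_{d\in D}K(z,d)\ne\emptyset$, let $\theta_z(D)$ be the minimizer of minimum norm over this set. If*
$$N\ge2p+\frac2\varepsilon\Big(p\ln4+\ln|Z|+\ln\frac1\beta\Big),$$
*then, with probability at least $1-\beta$, every such $\theta_z(D)$ satisfies $P\{d:\theta_z(D)\notin K(z,d)\}\le\varepsilon$.*

**Theorem 1** *Let $\tilde D$ be admissible and $\Delta\ge0$.*

*(i) LS-MM is feasible for every finite nonempty $D\subseteq\tilde D$. Its optimal value $\eta^*$ is at most $\mathrm{OPT}^{\rm aff}$, and it is at most $\mathrm{OPT}$ if no more than one $\gamma_t$ is nonzero.*

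*(ii) If*
$$N\ge\frac{40\,n^2H^2+2\ln(1/\beta)}{\varepsilon},$$
*the max–min rule $(\varepsilon,\beta)$-guarantees $\Delta$-feasibility together with $c(d)\le\eta^*+\Delta\sum_t|\gamma_t|$.*

*Proof* (i) Take a causal plan which is feasible on $\tilde D$, and affine functions $\pi_t$ with $\gamma_tu_t\le\gamma_t\pi_t$ on $\tilde D$. The constants $\overline U_t$ (for $\gamma_t>0$) and $\underline U_t$ (for $\gamma_t<0$) always qualify.

The plan then respects all floors and ceilings on $\operatorname{conv}D\subseteq\tilde D$. By (3), Constraints (4c) and (4d) hold there with $u_t(d)$ in place of $f_{tab}(d)$. For each triple $(t,a,b)$, they place $u_t$, a function of $d_{\le t}$, between two affine functions of $d$. Lemma 2 thus provides $f_{tab}$. Constraints (4e) and (4f) follow from (3) and $\underline U_t\le u_t\le\overline U_t$. Hence, LS-MM has a solution with any $\eta$ satisfying (4b).

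Let $W$ be the worst-case cost of the plan. If the plan is affine, choose $\pi_t:=u_t$. If only $\gamma_t$ is nonzero, choose $\pi_t:=(W-c_0(z,d))/\gamma_t$. In both cases, and also if $\gamma=0$, the value $\eta=W$ satisfies (4b).

(ii) We first show that the rule has the stated property for every $d$ at which (4b)–(4f) hold. By (4c), (4d), and (5),
$$\overline u_{t,s(a)}(g_t,d)\ge\ell_a(d)\quad\forall a\in\mathcal F_t,\qquad\underline u_{t,s(b)}(g_t,d)\le\ell_b(d)\quad\forall b\in\mathcal C_t.$$
In particular, $\underline U_t\le g_t\le\overline U_t$. For a floor with $s(a)\ge t+H$, (2) and (4e) then give
$$\overline u_{t,s(a)}(g_t,d)\ge\overline u_{t,s(a)}(\overline U_t,d)-\alpha_{t,s(a)}(\overline U_t-\underline U_t)\ge\ell_a(d)-\Delta.$$
The case $t=0$ is covered by (4e). Lemma 1 yields $u_{s(a)}(d)\ge\ell_a(d)-\Delta$ for every floor. Symmetrically, $u_{s(b)}(d)\le\ell_b(d)+\Delta$ for every ceiling. This implies $\Delta$-feasibility and, by (1) and (4b), the cost bound.

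It remains to apply Lemma 3 with $Z=\{0,1\}^n$. The objective is bounded below by (4b) together with (4e) and (4f) for $t$ equal to the period of the bound. As $|\mathcal F_t|+|\mathcal C_t|\le3H$, the number of continuous variables is
$$p\le\tfrac94H^2\sum_{t\in T}(t+1)+n(n+1)+1\le8n^2H^2 .$$
Since $8(2+2\ln4)+2\ln2<40$, the assumed $N$ is large enough. □

With $\Delta=0$, we obtain exact feasibility from $O((n^4+\ln(1/\beta))/\varepsilon)$ scenarios. For given set-ups, the rule is computed in polynomial time by a linear and a convex quadratic program. Optimizing the set-ups is $\mathcal{NP}$-hard already for a known demand (Florian et al. 1980).

## 5 A matching lower bound

LS-MM has one coefficient for each choice of a current period, a past period, a future floor, and a future ceiling. We now show that a convex set can hide an independent bit for a constant fraction of these quadruples.

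**Theorem 2** *Let $n\ge5$ and $\alpha\in(0,1]$, and consider the static instance with*
$$\underline U=0,\quad\overline U=2,\quad u_0=1,\quad\underline Q=5,\quad\overline Q=7.$$
*Let $0\le\Delta\le\alpha/32$, $\varepsilon\le1/16$, and $\beta<1/5$. Every method which $(\varepsilon,\beta)$-guarantees $\Delta$-feasibility uses*
$$N=\Omega\Big(\frac{n^2H^2+\ln(1/\beta)}{\varepsilon}\Big)$$
*scenarios, where the implied constant is absolute.*

*Proof* Write $d_t=5+\alpha+w_t$ and $v_t=u_t-1$. Then, $v_0=0$ and $v_t=\alpha v_{t-1}+(q_t-6)-w_t$. The storage bounds read $|v_t|\le1$ and, for $z_t=1$, the production bounds read $|q_t-6|\le1$. Let
$$\kappa:=1/16,\qquad m:=\lfloor n/5\rfloor,\qquad h:=\min\big\{m,\max\{1,\lfloor(H-1)/6\rfloor\}\big\}.$$
Appendix B shows that $h\ge H/12$ and $\alpha^h\kappa>\Delta$.

*The scenarios.* A *cell* is a tuple $\chi=(k,i,j,\tau)$ with $1\le k\le m$, $1\le i,j\le h$, and $3m<\tau\le4m$. There are $M=m^2h^2=\Omega(n^2H^2)$ cells. For a sign $y$, let $e:=\tau+i$ if $y=+1$ and $e:=\tau+j$ if $y=-1$. Define the scenario $w^{\chi,y}$ by
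$$w_k=w_{m+i}=w_{2m+j}=1,\qquad w_s=y\quad(\tau<s<e),\qquad w_e=y\,(2+\alpha^{e-\tau}\kappa),$$
with all other entries zero.

All demands exceed $2.9+\alpha$, so a plan with some $z_t=0$ is not $\Delta$-feasible for any of these scenarios. If all $z_t=1$, the production bounds give
$$y\,v_e\le\alpha^{e-\tau}(y\,v_\tau-\kappa)-1 .$$
Thus, $\Delta$-feasibility forces $y\,v_\tau\ge\kappa-\Delta/\alpha^h>0$. The two scenarios of a cell agree up to time $\tau$, so *no causal plan is $\Delta$-feasible for both*.

*The hidden sets.* Choose any sign $y_\chi$ for each cell, and let $\tilde D_y$ be the convex hull of $w=0$ and the scenarios $w^{\chi,y_\chi}$. We claim that $\tilde D_y$ is admissible.

Set all $z_t=1$. Let $\overline v_{ts}(x,w)$ and $\underline v_{ts}(x,w)$ be the functions of Sect. 4.1 in the shifted coordinates. Appendix B verifies the following for each generator $w$ of $\tilde D_y$, all $0\le t\le s\le n$, and all $|x|\le3/4$:

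(A) $\overline v_{ts}(x,w)\ge-1$, except possibly if $y=+1$ and $\tau\le t<e=s$. In that case, the inequality holds if $x\ge\kappa$.

(B) $\underline v_{ts}(x,w)\le1$, except possibly if $y=-1$ and $\tau\le t<e=s$. In that case, the inequality holds if $x\le-\kappa$.

Let $I_i:=w_{m+i}$ and $J_j:=w_{2m+j}$. For $3m<t\le4m$ and $s,s'\in\{t,\dots,n\}$, define
$$f_{tss'}(w):=\kappa\Big(4w_t+2I_{s-t}-2J_{s'-t}+\sum_{k=1}^my_{(k,\,s-t,\,s'-t,\,t)}\,w_k\Big).$$
Here, a term is zero if it involves an offset $s-t$ or $s'-t$ outside $\{1,\dots,h\}$. For the other $t\in T$, let $f_{tss'}(w):=4\kappa w_t$. Each $f_{tss'}$ is linear in $w_{\le t}$.

On a generator, the last three terms in the bracket add up to at most $3$ in absolute value. Hence, $|f_{tss'}|\le\kappa(4(2+\kappa)+3)<3/4$. In the exceptional case of (A), one of the following holds:

- $t>\tau$. Then, $w_t=1$ and $f_{tss'}\ge\kappa(4-3)$.
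- $t=\tau$ and $s'-t\ne j$. Then, $w_t=0$, $I_{s-t}=1$, and $J_{s'-t}=0$, so $f_{tss'}\ge\kappa(2-1)$.
- $t=\tau$ and $s'-t=j$. Then, $f_{tss'}=\kappa(2-2+y_\chi)=\kappa$.

Symmetrically, $f_{tss'}\le-\kappa$ if $y=-1$ and $\tau\le t<e=s'$. Therefore,
$$\overline v_{ts}(f_{tss'}(w),w)\ge-1,\quad\underline v_{ts'}(f_{tss'}(w),w)\le1,\quad\overline v_{0s}(0,w)\ge-1,\quad\underline v_{0s}(0,w)\le1$$
on all generators. These inequalities are affine in $w$, so they hold on $\tilde D_y$. By the argument of (5) and Lemma 1, tracking $g_t:=\max_s\min_{s'}f_{tss'}$ is feasible on $\tilde D_y$. This proves the claim.

*The distribution.* Draw the signs independently and uniformly. Let $P$ give mass $16\varepsilon/M$ to each $w^{\chi,y_\chi}$ and the remaining mass to $w=0$.

Suppose that $N\le M/(32\varepsilon)$. Each cell is then absent from $D$ with probability at least $1/2$. Given its absence, its sign is independent of the returned plan, which thus fails on it with probability at least $1/2$. The mass $X$ of the cells on which the plan fails satisfies $E[X]\ge4\varepsilon$ and $X\le16\varepsilon$. Hence, $X>\varepsilon$ with probability at least $1/5>\beta$, and the same holds for some fixed choice of signs. We conclude that $N>M/(32\varepsilon)$.

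Lastly, give mass $2\varepsilon$ to a single cell and the rest to $w=0$. The same reasoning gives $\beta\ge\frac12(1-2\varepsilon)^N\ge\frac12\exp(-4\varepsilon N)$. As $\beta<1/5$, this implies $N\ge\ln(1/\beta)/(8\varepsilon)$. □

The bound applies to all methods, so no regularization can improve it. By Lemma 3, affine rules generalize from $O((n^2+\ln(1/\beta))/\varepsilon)$ scenarios whenever one of them is feasible on $\tilde D$. It follows that, once $H$ exceeds an absolute constant, some of the sets $\tilde D_y$ admit no affine rule.

We also remark that convexity cannot be dropped from Theorem 1. In the same instance, distinguish $M$ cells by distinct values of $w_1\in(0,1/2]$, and let $w_2=\pm(2+\alpha\kappa)$. For every choice of signs, a causal plan is feasible on the resulting finite set. The argument above then requires $\Omega(M/\varepsilon)$ scenarios, with $M$ arbitrarily large.

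## 6 Approximating the worst-case cost

Suppose that the production cost is static and that storage is free, as in the heat application of Coniglio et al. (2018). Without losses, $\gamma_t=0$ for $t<n$, so Theorem 1 attains $\mathrm{OPT}$ with polynomially many scenarios. Any fixed positive loss rate changes this.

### 6.1 An exponential lower bound

**Theorem 3** *Let $\alpha\in(0,1)$, $n\ge3$, $N\ge1$, $m:=\lfloor n/3\rfloor$, and $r:=\lceil\log_2N\rceil+5$. Consider the static instance with*
$$u_0=\underline U=\underline Q=0,\quad\overline U=1,\quad\overline Q=r,\quad c^v=1,\quad c^i=c^c=0.$$
*For every method using $N$ scenarios, there are an admissible set with $\mathrm{OPT}\le3r$ and a distribution $P$ on it such that, with probability at least $1/3$,*
$$P\{d:\text{the plan is }(\alpha/2)\text{-feasible for }d\text{ and }c(d)\le(1-\alpha)m/32\}<1/2.$$

*Proof* For $y\in\sigma\subseteq\{1,\dots,m\}$, define the scenario $d^{\sigma,y}$ by $d_b=1/m$ for $b\in\sigma$ and $d_{m+2y}=r+\alpha$, with all other entries zero. The first $m$ periods thus announce the candidates for a single peak, which exceeds the production capacity.

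Draw $M:=2^{r-2}\ge8N$ pairs $(\sigma,y)$ independently. In each pair, $y$ is uniform, and every other element belongs to $\sigma$ independently with probability $1/2$. Let $\tilde D$ be the convex hull of these $M$ scenarios, and let $P$ give mass $1/M$ to each.

Call $r$ of the pairs a *clique* if their elements $y$ are distinct and all belong to each of their sets $\sigma$. A clique exists with probability at most $M^r2^{-r(r-1)}=2^{-r}$.

*Without a clique, $\mathrm{OPT}\le3r$.* Given the first $m$ demands $x$, let $B(x)$ be the set of all $b$ such that some $d\in\tilde D$ has $d_{\le m}=x$ and $d_{m+2b}>r$. We show that $|B(x)|<r$.

Suppose that $B'\subseteq B(x)$ has $r$ elements. For $b\in B'$, write a corresponding $d$ as a convex combination $\lambda^b$ of the scenarios. It puts weight more than $r/(r+1)$ on pairs with $y=b$, so $mx_b>r/(r+1)$. Consequently, *every* convex combination starting with $x$ puts weight less than $1/(r+1)$ on pairs with $b\notin\sigma$.

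By a union bound, $\lambda^b$ puts positive weight on a pair with $y=b$ and $\sigma\supseteq B'$. Taking one such pair for each $b\in B'$ gives a clique, a contradiction.

Now set all $z_t=1$. Fill the storage to level $1$ in the periods $m+2b-1$ with $b\in B(x)$, and produce $\min\{d_t,r\}$ in all other periods. This plan is causal and feasible on $\tilde D$. Its cost is at most $\sum_td_t+|B(x)|\le(r+2)+(r-1)\le3r$.

*A fixed plan rarely succeeds on a new pair.* Say that a plan *succeeds* on $d$ if it has the property in the statement. Fix a plan and $\sigma$, and let $G(\sigma)$ be the set of all $y\in\sigma$ for which it succeeds on $d^{\sigma,y}$.

Success on $d^{\sigma,y}$ requires $u_{m+2y-1}\ge1/2$. If $G(\sigma)\neq\emptyset$, then, by causality, all these inequalities hold simultaneously on the scenario with the largest $y\in G(\sigma)$. Summing $u_t^+\le\alpha u_{t-1}^++q_t$ over $t$ on that scenario gives
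$$\frac{(1-\alpha)m}{32}\ge\sum_tq_t\ge(1-\alpha)\sum_tu_t^+\ge\frac{(1-\alpha)|G(\sigma)|}2 .$$
Thus, $|G(\sigma)|\le m/16$. Each pair is drawn with probability $2^{1-m}/m$, so the plan succeeds on a new pair with probability at most $1/8$.

*Conclusion.* At most $N\le M/8$ of the $M$ draws are selected for $D$, and the others are independent of the returned plan. The expected mass on which the plan succeeds is therefore at most $1/4$. By Markov's inequality, this mass is below $1/2$ and no clique exists with probability at least $1/2-2^{-r}>1/3$. The claim thus holds for some fixed family without a clique. □

Let $\varepsilon\le1/2$ and $\beta<1/3$. By Theorem 3, a method which $(\varepsilon,\beta)$-guarantees feasibility with $c(d)\le\rho\,\mathrm{OPT}$ on all these instances needs
$$\log_2N\ge\frac{(1-\alpha)\lfloor n/3\rfloor}{96\,\rho}-6.\tag{6}$$
For fixed $\alpha$, polynomially many scenarios thus leave a ratio of $\Omega(n/\log n)$, whatever the computing time.

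### 6.2 A nearly matching upper bound

**Theorem 4** *Let $n\ge2$ and $u_0=0$, and let the costs be nonnegative and nonspeculative. For each $r\in\{1,\dots,n\}$, some method $(\varepsilon,\beta)$-guarantees feasibility together with $c(d)\le\lceil n/r\rceil\,\mathrm{OPT}$, using $O((n^{2r+3}+\ln(1/\beta))/\varepsilon)$ scenarios.*

*Proof* Partition $T$ into $\lceil n/r\rceil$ groups of at most $r$ periods. We now use ceilings of the form
$$\sum_{s\in G}\nu_su_s\le\ell(d),\qquad\nu\ge0.$$
They are the bounds $u_s\le\overline U_s$ and, for each group $G$, the budget $\sum_{s\in G}\gamma_su_s\le\eta-c_0(z,d)$.

For a feasible plan, $c_0$ and all terms $\gamma_tu_t$ are nonnegative. A plan of cost at most $\eta$ thus meets all budgets. Conversely, adding up the budgets shows that a plan which meets them costs at most $\lceil n/r\rceil\eta$.

A *selection* $S$ consists of a ceiling and, for each $s$ in its set $G$, a time $t_s\in\{0,\dots,s\}$ and, if $t_s\ge1$, a period $e_s\in\{t_s,\dots,n\}$. For $t_s\ge1$, we introduce an affine function $f_{S,s}$ of $d_{\le t_s}$ with variable coefficients. For $t_s=0$, we let $f_{S,s}:=u_0$. We minimize $\eta$ subject to the following, for all $d\in D$:
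$$\overline u_{0s}(u_0,d)\ge\underline U_s\qquad\forall s\in T\tag{7a}$$
$$\overline u_{t_se_s}(f_{S,s}(d),d)\ge\underline U_{e_s}\qquad\forall S,\ s\in G:t_s\ge1\tag{7b}$$
$$\sum_{s\in G}\nu_s\,\underline u_{t_ss}(f_{S,s}(d),d)\le\ell(d)\qquad\forall S.\tag{7c}$$

Take a plan which is feasible on $\tilde D$, and let $\eta$ be its worst-case cost. By (3), Constraints (7) hold on $\operatorname{conv}D$ with $u_{t_s}$ in place of $f_{S,s}$. Lemma 2, applied to each selection with the weights $\nu_s\alpha_{t_ss}$, provides affine functions. The optimal value is therefore at most $\mathrm{OPT}$.

Given a solution, we track the targets
$$g_t:=\max_{t\le e\le n}\ \min\{f_{S,s}:(t_s,e_s)=(t,e)\}.$$
Each minimum is over a nonempty set, due to the ceiling $u_t\le\overline U_t$. Let (7) hold at $d$. The lower storage bounds follow from (7a), (7b), and Lemma 1.

Now fix a ceiling. For each $s\in G$, Lemma 1 gives a time $t_s$ with $u_s\le\underline u_{t_ss}(g_{t_s},d)$. If $t_s\ge1$, let $e_s$ attain the maximum in $g_{t_s}$ at $d$. These choices form a selection $S$ with $g_{t_s}\le f_{S,s}(d)$ for all $s\in G$. By (7c), the ceiling holds.

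The plan is thus feasible for $d$ and meets all budgets, which also shows that $\eta\ge0$. There are at most $2n$ ceilings, each with at most $n^{2r}$ selections, each having at most $r(n+1)$ coefficients. Lemma 3 concludes the proof. □

For $1\le\rho\le n$, the choice $r=\lceil n/\lfloor\rho\rfloor\rceil$ gives ratio $\rho$ with $n^{O(n/\rho)}$ scenarios at fixed $\varepsilon$ and $\beta$. The instances of Theorem 3 satisfy the assumptions of Theorem 4. For fixed $\alpha$, the exponent in (6) is thus tight up to a factor $O(\log n)$ and the additive constant.

## 7 Storages in series

Consider $L$ stages, each with its own initial stock, finite bounds, and set-ups. Stage $1$ serves the demand, and stage $j\ge2$ feeds stage $j-1$:
$$u^j_t=\alpha^j_tu^j_{t-1}+q^j_t-q^{j-1}_t,\qquad q^0_t:=d_t .$$
Causal plans, admissible sets, and guarantees are defined as before.

**Theorem 5** *(i) If $\alpha^j_t=\alpha_t$ for all stages $j$, then $O((n^4+Ln+\ln(1/\beta))/\varepsilon)$ scenarios suffice to $(\varepsilon,\beta)$-guarantee feasibility.*

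*(ii) Let $L=2$, $\alpha^1_t=\alpha<1$, $\alpha^2_t=1$, $\varepsilon\le1/2$, and $\beta<1/3$. A method which $(\varepsilon,\beta)$-guarantees feasibility on all such instances needs $\log_2N\ge(1-\alpha)\lfloor n/3\rfloor/96-6$.*

*Proof* (i) Fix the set-ups, and let $x^j_t:=\sum_{k\le t}q^j_k/\alpha_{0k}$. Then,
$$u^j_t/\alpha_{0t}=u^j_0+x^j_t-x^{j-1}_t.$$
The decision variables are the $x^j_t$ with $j\ge1$, where all $x^j_0$ are represented by one variable $x_o$ of period $0$.

The production bounds and the storage bounds of the stages $j\ge2$ are two-sided constraints on differences of these variables, and they do not involve $d$. We discard set-ups for which they are inconsistent. Let $\omega(v,v')$ be the maximum of $x_v-x_{v'}$ under these constraints. It is finite and satisfies the triangle inequality.

The remaining constraints are $x_o=0$ and the storage bounds of stage $1$. They form $n+1$ floors $x_{v_a}\ge\ell_a(d)$ and $n+1$ ceilings $x_{v_b}\le\ell_b(d)$, all affine in $d$. For $t=0,\dots,n$, each floor $a$, and each ceiling $b$, we seek an affine function $f_{tab}$ of $d_{\le t}$ with
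$$\ell_a(d)\le f_{tab}(d)\le\ell_b(d)+\min_{v\text{ of period }t}\{\omega(v_a,v)+\omega(v,v_b)\}\qquad\forall d\in D.\tag{8}$$

For a plan which is feasible on $\tilde D$ and a minimizing $v$, the function $x_v(d)+\omega(v_a,v)$ satisfies these inequalities on $\tilde D$. By Lemma 2, System (8) is thus solvable for some set-ups. We take such set-ups and the solution of minimum norm. There are $O(n^4)$ coefficients, so Lemma 3 applies with $|Z|\le2^{Ln}$ and the zero objective. It remains to give a causal plan which is feasible for each $d$ satisfying the inequalities of (8).

For a variable $v$ of period $t$, let
$$g_v:=\max_a\min_b\{f_{tab}-\omega(v_a,v)\},\quad A_v:=\max_a\{\ell_a-\omega(v_a,v)\},\quad B_v:=\min_b\{\ell_b+\omega(v,v_b)\}.$$
As in (5), the inequalities of (8) imply $A_v\le g_v\le B_v$. In particular, $A_o=B_o=0$.

Set $x_o=0$ and fix the other variables one at a time, in order of their periods. Let $x_v$ be the point closest to $g_v$ in
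$$\Big[\max_{v'}\{x_{v'}-\omega(v',v)\},\ \min_{v'}\{x_{v'}+\omega(v,v')\}\Big],$$
where $v'$ ranges over the variables already fixed. By induction and the triangle inequality, this interval is nonempty for every $d$, and all difference constraints hold.

Suppose that $x_{v'}\in[A_{v'},B_{v'}]$ for all earlier $v'$. The triangle inequality shows that the right end of the interval is at least $A_v$ and that its left end is at most $B_v$. Hence, $x_v\in[A_v,B_v]$. By induction, all floors and ceilings hold.

(ii) Place the instance of Theorem 3 at stage $1$. Give stage $2$ the initial stock $3r$, the storage bounds $[0,3r]$, and no production capacity. A plan is then feasible exactly when it is feasible for stage $1$ and $\sum_tq^1_t\le3r$. The hidden set of Theorem 3 therefore remains admissible, and the guarantee fails whenever $3r\le(1-\alpha)m/32$. □

## 8 Concluding remarks

For a hidden convex set which admits a causal plan, we have determined, up to a constant factor and for small tolerances, how many independent scenarios are needed in the worst case to plan feasibly. Storage losses have two opposite effects. With a positive tolerance, they reduce the requirement from order $n^4$ to order $n^2H^2$. With a static production cost and free storage, they raise the requirement for attaining the optimal worst-case cost from polynomial to exponential.

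The bounds are worst cases over all distributions, and real demand data may require far fewer scenarios. We have not tested LS-MM computationally. The logarithmic gap in the exponent between Theorems 3 and 4 remains open, as does the case of scenarios which depend on one another.

## Appendix A: Proof of Lemma 3

The maps involved are semialgebraic, hence measurable. Split the $N$ draws in advance into $2p$ blocks, each of size at least $\lfloor N/(2p)\rfloor$.

Fix a $z$ for which $\theta:=\theta_z(D)$ exists. Consider the points with a smaller objective value than $\theta$, together with those of equal value and smaller norm. They form a convex set which misses $\bigcap_{d\in D}K(z,d)$. As the polyhedra have the common point $\theta$, Helly's theorem shows that this set already misses the intersection of at most $p$ of them. Hence, $\theta=\theta_z(D_I)$ for the union $D_I$ of some set $I$ of $p$ blocks.

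If the conclusion fails, there is thus a pair $(z,I)$ such that $\theta_z(D_I)$ has violation probability above $\varepsilon$ and yet satisfies all scenarios outside $D_I$. There are at least $N/2-p$ such scenarios, and they are independent of $D_I$. A union bound over the pairs $(z,I)$ gives a probability of at most
$$|Z|\,4^p\exp\big(-\varepsilon(N/2-p)\big)\le\beta.\qquad\square$$

## Appendix B: Derivations in the proof of Theorem 2

*The choice of $h$.* We have $m\ge n/9\ge H/9$ and $\max\{1,\lfloor(H-1)/6\rfloor\}\ge H/12$, so $h\ge H/12$.

Let $\delta:=\Delta/2\le\alpha/64$. The inequality $\alpha^h\kappa>\Delta$ reads $\alpha^h>32\delta$, which is clear for $h=1$. If $h\ge2$, then $h\le(H-1)/6$, and $\alpha^{H-1}>\delta$ by the minimality of $H$. Since $\delta\le1/64$, we obtain $\alpha^h>\delta^{1/6}\ge32\delta$.

*Statements (A) and (B).* We have
$$\overline v_{ts}(x,w)=\alpha^{s-t}x+\sum_{l=t+1}^s\alpha^{s-l}(1-w_l).$$
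A term $1-w_l$ is negative only if $y=+1$ and $l=e$. Unless $y=+1$ and $t<e\le s$, we thus have $\overline v_{ts}\ge-3/4$. This covers the generator $w=0$ as well. Assume now that $y=+1$ and $t<e\le s$.

If $t\ge\tau$, then
$$\overline v_{te}(x,w)=\alpha^{e-t}x-1-\alpha^{e-\tau}\kappa .$$
This is always at least $-2$, and it is at least $-1$ for every $x\ge\kappa$.

If $t<\tau$, then $w_\tau=0$ gives $\overline v_{t\tau}(x,w)\ge1-3/4\ge\kappa$. The previous formula then yields $\overline v_{te}(x,w)=\overline v_{\tau e}(\overline v_{t\tau}(x,w),w)\ge-1$.

For $s>e$, we have $\overline v_{ts}=\alpha\overline v_{t,s-1}+1$. Starting from $\overline v_{te}\ge-2$, this is at least $-1$. Statement (A) follows.

For (B), the terms are $-1-w_l$, and they are positive only if $y=-1$ and $l=e$. The same computation applies with all signs reversed.
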